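# A Short Proof of Universal Estimation for Conditional Chaotic Probabilities of Low Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Rêgo's universal estimation theorem for conditional chaotic probabilities. The theorem concerns sources on a finite alphabet whose discretized selection function has Kolmogorov complexity growing at most at a small linear rate. It provides one family of selection rules that, with high probability, approximates every measure used frequently after a frequent context, while staying near the convex hull of the model. The proof uses a pointwise inequality between two product formulas, a count of programs, and one observation about convex sets. It needs no estimate of the complexity of a selection rule, and no constant is weakened. A few more lines give the strictly faithful version of the theorem.

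**Keywords:** Imprecise Probabilities, Chaotic Probabilities, Church Place Selection Rules, Conditioning, Complexity

## 1 Introduction

### 1.1 What Does the Theorem Say?

A conditional chaotic probability model assigns a set of measures $\mathcal M_{|K}(y)$ to each *context* $y$, that is, to each string of $K$ outcomes. Whenever the last $K$ outcomes spell $y$, the source draws the next one from a measure in this set. Its choice of measure may depend on the entire past.

An observer sees one finite sequence and computes relative frequencies along subsequences. Can the rules that select these subsequences be fixed without knowing how the source chooses? Theorem 4.1 of Rêgo 2007 [9] says that they can, provided that the source's choices, rounded to precision $\epsilon$, have a short enough description. The measures recovered are those used often after contexts that occur often. Theorem 5.1 of the same paper, under a tighter complexity bound, also discards the estimates that are far from every frequently used measure.

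### 1.2 Previous Work and Overview

The model and its analysis by subsequences are due to Fierens and Fine 2003 [2]; see also [3]. Rêgo and Fine 2005 [10] constructed universal families in the unconditional case, and [9] extended the construction to contexts. The proof in [9] is the only earlier proof of the conditional theorem that we know. It imports a faithfulness theorem from [2], and for the strictly faithful version it refers to the appendix of [10].

We keep three ideas from [9] and [10]: using the level sets of the rounded selection function, counting short programs, and filtering rules by homogeneity. Our probabilistic tool is also classical. Lemma 3.1 is Cramér's change of measure combined with an estimate of Hoeffding 1963 [4], and it is a special case of the bounds in Howard et al. 2020 [5]. For Bernoulli trials, bounds of this type for selection rules go back to Kolmogorov 1963 [6]; see also Muchnik and Semenov 2003 [8]. The comparison of two rules along their common terms in Section 5 is in the spirit of Dawid 1985 [1].

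Our contribution is a shorter route through these ingredients. The direct estimate of Lemma 3.1 is strong enough that a crude count of rules suffices, and the count can even include all pairs of rules. Each conclusion then comes from placing an average in a convex set.

Section 2 describes the model and Section 3 proves the lemma. Section 4 proves the main theorem and compares the argument with the original. Section 5 treats strict faithfulness, and Section 6 concludes. The two theorems carry the same numbers as in [9].

## 2 From Model to Data

### 2.1 Instrumental Interpretation

Fix an alphabet $\mathcal X$ of finite size $\xi$, a context length $K$ and a sample size $n>K$. Let $\mathcal P$ be the set of probability measures on $\mathcal X$. A model is a map $\mathcal M_{|K}:\mathcal X^K\to 2^{\mathcal P}$. A source for the model consists of an initial law $\mu_F$ on $\mathcal X^K$ and a selection function $F$ with

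$$\nu_i\doteq F(x^{i-1})\in\mathcal M_{|K}(x^{i-K:i-1})\qquad(i>K).$$

Its process measure is

$$P(x^n)=\mu_F(x^K)\prod_{i=K+1}^n\nu_i(x_i).\tag{1}$$

### 2.2 Discretization and Complexity

Put $d(\mu,\mu')=\max_z|\mu(z)-\mu'(z)|$. The open ball $B(\epsilon,\mu)$ in this metric is convex. For $A\subseteq\mathcal P$, write $ch(A)$ for the convex hull and $[A]^\epsilon=\bigcup_{\mu\in A}B(\epsilon,\mu)$.

As in [9], fix $\epsilon>0$ and a minimal covering of $\mathcal P$ by $Q_\epsilon$ balls of radius $\epsilon$ with computable centers. Let $\mathcal M_\epsilon$ be a smallest set of these centers whose balls cover $\bigcup_y\mathcal M_{|K}(y)$, and let $N_\epsilon$ be its size. Let $\mathcal M_\epsilon(y)$ be a smallest subset of $\mathcal M_\epsilon$ whose balls cover $\mathcal M_{|K}(y)$.

A *labeling* is a map from strings of length at most $n$ to the $Q_\epsilon$ centers. Its values on strings shorter than $K$ will play no role. The labeling $F_{\epsilon,n}$ rounds $F(x^{i-1})$ to a nearest point of $\mathcal M_\epsilon(x^{i-K:i-1})$, so that

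$$\nu_i\in B\big(\epsilon,F_{\epsilon,n}(x^{i-1})\big)\qquad(K<i\le n).\tag{2}$$

The Kolmogorov complexity $\mathrm{KC}(G)$ of a labeling is the length of a shortest binary program for it [7]. We use only the fact that a program describes at most one labeling. Hence, for any $T>0$, fewer than $T$ labelings satisfy $2^{\mathrm{KC}(G)}\le T/2$.

## 3 From Data to Model

### 3.1 Subsequence Analysis

A causal subsequence selection rule, or *rule*, is a computable map $\varphi:\mathcal X^*\to\{0,1\}$. On $x^n$ it selects the set of times $S_\varphi=\{i:K<i\le n,\ \varphi(x^{i-1})=1\}$, whose size we denote by $\lambda_\varphi$. When $\lambda_\varphi>0$, its empirical and theoretical averages are

$$\overline\mu_\varphi(z)=\frac1{\lambda_\varphi}\sum_{i\in S_\varphi}\mathbf 1[x_i=z],\qquad \overline\nu_\varphi=\frac1{\lambda_\varphi}\sum_{i\in S_\varphi}\nu_i.$$

The product $\varphi\psi$ of two rules is a rule, and it selects $S_\varphi\cap S_\psi$.

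Let $I_y$ be the rule that selects the times with context $y$, and let $\lambda_{y,n}=\lambda_{I_y}$. Given thresholds $m_0$ and $m$, the estimator of [9] for a family $\Psi$ is

$$\hat{\mathcal M}^{\Psi,y}_{|K}=\{\overline\mu_{\varphi I_y}:\varphi\in\Psi,\ \lambda_{y,n}\ge m_0,\ \lambda_{\varphi I_y}\ge m\}.$$

For a labeling $G$, a center $\mu$ and a context $y$, let $\varphi_{G,\mu,y}$ select the times $i\le n$ with context $y$ at which $G(x^{i-1})=\mu$. This rule is computable, since it vanishes outside a finite set. We call $\tau_{\mu,y}\doteq\varphi_{F_{\epsilon,n},\mu,y}$, for $\mu\in\mathcal M_\epsilon(y)$, the *true rules*.

The set of frequently used measures, which the estimator should recover, is

$$\mathcal M^f_{|K}(y)=\{\nu\in\mathcal M_{|K}(y):\lambda_{y,n}\ge m_0,\text{ and some }\mu\in\mathcal M_\epsilon(y)\text{ has }d(\nu,\mu)<\epsilon,\ \lambda_{\tau_{\mu,y}}\ge m\}.$$

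### 3.2 Faithfulness

Given $\ell>0$, say that $\varphi$ *fails* on $x^n$ if $\lambda_\varphi\ge\ell$ and $d(\overline\mu_\varphi,\overline\nu_\varphi)\ge\epsilon$.

**Lemma 3.1:** *For every source and every rule $\varphi$, $\ P(\varphi\text{ fails})\le2\xi e^{-2\epsilon^2\ell}$.*

**Proof:** For $p\in[0,1]$, let $g_p(t)=\ln(1-p+pe^t)$. Then $g_p(0)=0$, $g_p'(0)=p$ and $g_p''=g_p'(1-g_p')\le1/4$, so $g_p(t)\le pt+t^2/8$.

Fix $z\in\mathcal X$ and $t\in\{4\epsilon,-4\epsilon\}$. At each selected time, replace $\nu_i$ in (1) by the probability measure

$$x\mapsto\nu_i(x)\exp\big(t\mathbf 1[x=z]-g_{\nu_i(z)}(t)\big).$$

Selection depends only on the past, so the new product is a probability measure $R$ on $\mathcal X^n$. With $\Delta=\overline\mu_\varphi(z)-\overline\nu_\varphi(z)$, the bound on $g_p$ gives

$$R(x^n)\ge P(x^n)\exp\big(\lambda_\varphi(t\Delta-2\epsilon^2)\big).$$

Thus $P(x^n)\le e^{-2\epsilon^2\ell}R(x^n)$ on the set where $\lambda_\varphi\ge\ell$ and $t\Delta\ge4\epsilon^2$. Summing over this set shows that its probability is at most $e^{-2\epsilon^2\ell}$. Every failure lies in one of these $2\xi$ sets. ∎

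An average of points of a convex set stays in that set. So if $\varphi$ does not fail and $\lambda_\varphi\ge\ell$, then for every convex $C\subseteq\mathcal P$,

$$\nu_i\in C\ \text{ for all } i\in S_\varphi\quad\Longrightarrow\quad\overline\mu_\varphi\in[C]^\epsilon.\tag{3}$$

## 4 Universal Family of Selection Rules

The family consists of the level sets of all simple labelings. The two inclusions in the theorem both come from (3), applied once to a convex hull and once to a ball.

**Theorem 4.1:** *Let $f,f_0\ge1$, and set*

$$\alpha_0=(f_0\xi^K)^{-1},\quad\alpha=(fN_\epsilon)^{-1},\quad a=\alpha_0\alpha,\quad m_0=\alpha_0(n-K),\quad m=\alpha\lambda_{y,n}.$$

*Fix $\beta<a^2\epsilon^2/2$, $\epsilon'\in(0,\beta\log_2e)$, $\kappa\ge0$ and $L$. Call a source admissible if*

$$\frac{\mathrm{KC}(F_{\epsilon,k})}{k}<\beta\log_2e+\frac{\kappa\log_2k}{k}-\epsilon'\qquad\text{for all }k\ge L.\tag{4}$$

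*For $n>\max\{L,\,2\lceil\log_2Q_\epsilon\rceil/\epsilon'\}$ there is a family of rules $\Psi_U$, depending only on $a$ and $\epsilon$ (besides the fixed $\mathcal X,K,n$), such that for every model and every admissible source,*

$$P\Big(\forall y\in\mathcal X^K:\ [ch(\mathcal M_{|K}(y))]^{4\epsilon}\supseteq[\hat{\mathcal M}^{\Psi_U,y}_{|K}]^{3\epsilon}\supseteq\mathcal M^f_{|K}(y)\Big)\ge1-\delta,$$

*where*

$$\gamma=\frac{a^2\epsilon^2}{2}-\beta,\qquad\delta=2\xi^{K+1}n^\kappa e^{a^2\epsilon^2K/2}e^{-\gamma n}.\tag{5}$$

**Remark 4.2:** This contains Theorem 4.1 of [9]. The statement there has the larger factor $e^{a^2\epsilon^2K}$ in $\delta$, although its proof reaches (5). It also allows the family to depend on $\kappa$.

**Proof:** Put

$$\ell=a(n-K),\qquad T=e^{a^2\epsilon^2(n-K)/2},\qquad D=n^\kappa e^{\beta n},$$

so that $\delta=2\xi^{K+1}D/T$. Define

$$\Psi_y=\{\varphi_{G,\mu,y}:2^{\mathrm{KC}(G)}\le T/2,\ \mu\text{ a center}\},\qquad\Psi_U=\bigcup_y\Psi_y.$$

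*Counting.* We may assume $\delta<1$, and then $D<T/2$. By (4), $2^{\mathrm{KC}(F_{\epsilon,n})}<D$, so the true rules belong to $\Psi_U$. The lower bound on $n$ gives $Q_\epsilon\le2^{\epsilon'n}\le D$, so $|\Psi_y|\le DT$. Since $a\le1$, we have $e^{-2\epsilon^2\ell}\le T^{-4}$. By Lemma 3.1, the probability that some rule of $\Psi_U$ fails is at most

$$\xi^K\cdot DT\cdot2\xi T^{-4}\le\delta.$$

*Inclusions.* Suppose no rule fails, and fix $y$. If $\lambda_{y,n}<m_0$, the estimator and $\mathcal M^f_{|K}(y)$ are both empty. Otherwise $m\ge\ell$, and the estimator consists of the $\overline\mu_\varphi$ with $\varphi\in\Psi_y$ and $\lambda_\varphi\ge m$.

By (3) with $C=ch(\mathcal M_{|K}(y))$, each of these lies in $[ch(\mathcal M_{|K}(y))]^\epsilon$. This gives the first inclusion.

Given $\nu\in\mathcal M^f_{|K}(y)$, take $\mu$ as in the definition of that set. Then $\overline\mu_{\tau_{\mu,y}}$ belongs to the estimator. By (2) and (3) with $C=B(\epsilon,\mu)$, it is at distance less than $2\epsilon$ from $\mu$, hence less than $3\epsilon$ from $\nu$. This gives the second inclusion. ∎

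### 4.1 Comparison with Rêgo's Proof

Three parts of the argument in [9] are no longer needed.

1. **The imported faithfulness theorem.** At $\ell=a(n-K)$, the result of [2] used there bounds the failure probability of one rule by $2\xi T^{-1}$. The direct comparison of two products in Lemma 3.1 gives $2\xi T^{-4}$. The spare factor pays for our crude count.

2. **The complexity of the rules.** The original proof bounds the complexity of each true rule in terms of that of $F_{\epsilon,n}$, and then absorbs the overhead through further inequalities. Such a bound requires converting one program into another, which in general costs a machine-dependent constant. We count labelings, to which the hypothesis applies as it stands.

3. **The chains of event comparisons.** The original proof carries contexts and random thresholds through nested maxima and suprema. Here the context is part of the rule and failure refers to one fixed threshold. Both inclusions then follow from (3) on a single sequence.

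The argument also tolerates more complex sources. If the family is built from any finite class $\mathcal G$ of labelings containing $F_{\epsilon,n}$, the same proof bounds the error probability by

$$2\xi^{K+1}Q_\epsilon|\mathcal G|\,e^{-2a\epsilon^2(n-K)}.$$

The class $\mathcal G=\{G:2^{\mathrm{KC}(G)}\le D\}$ has fewer than $2D$ members. So, if the family may depend on $\beta$ and $\kappa$, the error under (4) decays exponentially for every $\beta<2a\epsilon^2$. This range is wider than that of Theorem 4.1 by a factor of $4/a$.

## 5 Conditionally Strictly Faithful Family of Subsequences

A rule in $\Psi_U$ may mix times governed by very different measures. The method described in [9] detects this by analyzing each selected subsequence with a universal family of its own. We test the rules of $\Psi_U$ against one another, and the factor $T^{-4}$ covers all pairs in one count. Below, a supremum or maximum over the empty set is $0$.

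**Theorem 5.1:** *Let $f,f_0\ge1$, and set*

$$\alpha_0=(f_0\xi^K)^{-1},\quad\alpha_1=(fN_\epsilon)^{-1},\quad\alpha_2=N_\epsilon^{-1},\quad m_0=\alpha_0(n-K),\quad m=\alpha_1\lambda_{y,n}.$$

*Take $\beta,\epsilon',\kappa,L,n$ and $\delta$ as in Theorem 4.1, now with $a=\alpha_0\alpha_1\alpha_2$. Define*

$$\mathcal M^f_\epsilon(y)=\{\mu\in\mathcal M_\epsilon(y):\lambda_{y,n}\ge m_0,\ \lambda_{\tau_{\mu,y}}\ge\alpha_2m\}.$$

*To each $x^n$ one can assign a family $\Psi(x^n)$, by a prescription depending only on $a$ and $\epsilon$, with the following property. For every model with covering number $N_\epsilon$ and every admissible source, with probability at least $1-\delta$, the family $\Psi(X^n)$ is nonempty and*

$$\max_y\ \sup_{\nu\in\mathcal M^f_{|K}(y)}\ \min_{\hat\mu\in\hat{\mathcal M}^{\Psi(X^n),y}_{|K}}d(\nu,\hat\mu)<3\epsilon,\tag{6}$$

$$\max_y\ \max_{\hat\mu\in\hat{\mathcal M}^{\Psi(X^n),y}_{|K}}\ \min_{\mu\in\mathcal M^f_\epsilon(y)}d(\mu,\hat\mu)<6\epsilon.\tag{7}$$

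**Remark 5.2:** The error bound in Theorem 5.1 of [9] is $2\min\{Q_\epsilon,n^\kappa e^{\beta n}\}\,\delta$. This exceeds $\delta$, so that theorem follows.

**Proof:** Define $\ell,T,D$ and $\Psi_y$ as before, with the new $a$. Put a rule $\psi\in\Psi_y$ in $\Psi(x^n)$ if

$$d(\overline\mu_\psi,\overline\mu_{\psi\varphi})<4\epsilon\quad\text{for every }\varphi\in\Psi_y\text{ with }\lambda_{\psi\varphi}\ge\ell.\tag{8}$$

Again we may assume $\delta<1$. As before, $D<T$, the true rules lie in $\Psi_U$, and $|\Psi_y|\le DT$. The probability that a product of two rules from the same $\Psi_y$ fails, for some $y$, is at most

$$\xi^K(DT)^2\cdot2\xi T^{-4}=2\xi^{K+1}(D/T)^2\le\delta.$$

Suppose no such product fails. By (2) and (3), every true rule $\tau=\tau_{\mu,y}$ satisfies

$$d(\overline\mu_{\tau\varphi},\mu)<2\epsilon\quad\text{for every }\varphi\in\Psi_y\text{ with }\lambda_{\tau\varphi}\ge\ell.\tag{9}$$

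If $\lambda_{\tau\varphi}\ge\ell$, then also $\lambda_\tau\ge\ell$, and (9) applies both to $\tau\varphi$ and to $\tau\tau=\tau$. Hence every true rule passes the test (8), and $\Psi(x^n)$ is nonempty.

Contexts with $\lambda_{y,n}<m_0$ contribute nothing to (6) or (7). Fix $y$ with $\lambda_{y,n}\ge m_0$, so that $m\ge\alpha_2m\ge\ell$.

For (6), let $\nu\in\mathcal M^f_{|K}(y)$, take $\mu$ as in the definition of that set, and put $\tau=\tau_{\mu,y}$. Then $\overline\mu_\tau$ belongs to the estimator, and by (9),

$$d(\nu,\overline\mu_\tau)<\epsilon+d(\mu,\overline\mu_\tau)<3\epsilon.$$

The middle term takes finitely many values, so the supremum over $\nu$ is also less than $3\epsilon$.

For (7), let $\psi\in\Psi_y$ pass the test and have $\lambda_\psi\ge m$. The true rules of context $y$ split $S_\psi$ into at most $N_\epsilon$ parts. So one of them, $\tau=\tau_{\mu,y}$, has $\lambda_{\tau\psi}\ge\alpha_2m\ge\ell$. Then $\mu\in\mathcal M^f_\epsilon(y)$, and (8) and (9) give

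$$d(\overline\mu_\psi,\mu)\le d(\overline\mu_\psi,\overline\mu_{\tau\psi})+d(\overline\mu_{\tau\psi},\mu)<6\epsilon.\qquad∎$$

## 6 Conclusions and Future Work

Both estimation theorems of [9] follow, under their original hypotheses, from Lemma 3.1, a count of labelings and the convexity observation (3). Kolmogorov complexity serves only to supply a short list of labelings that contains the true one.

As in [9], these are existence results. Each rule is computable, but membership in the list of simple labelings is not decidable in general, and the list can be exponentially long. By Section 4.1, any explicit class of labelings that contains the true one and is small enough may replace it in Theorem 4.1. It would be useful to find rich classes for which the estimator can be computed efficiently.

## References

[1] A. P. Dawid, *Calibration-based empirical probability*, Annals of Statistics, 13 (1985), pp. 1251–1274.

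[2] P. I. Fierens and T. L. Fine, *Towards a chaotic probability model for frequentist probability: the univariate case*, in ISIPTA'03 Proceedings, 2003, pp. 245–259.

[3] P. I. Fierens, L. C. Rêgo and T. L. Fine, *A frequentist understanding of sets of measures*, Journal of Statistical Planning and Inference, 139 (2009), pp. 1879–1892.

[4] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association, 58 (1963), pp. 13–30.

[5] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, *Time-uniform Chernoff bounds via nonnegative supermartingales*, Probability Surveys, 17 (2020), pp. 257–317.

[6] A. N. Kolmogorov, *On tables of random numbers*, Sankhyā, Series A, 25 (1963), pp. 369–376.

[7] M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, Springer, second ed., 1997.

[8] An. A. Muchnik and A. L. Semenov, *On the role of the law of large numbers in the theory of randomness*, Problemy Peredachi Informatsii, 39, no. 1 (2003), pp. 134–165.

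[9] L. C. Rêgo, *Conditioning in chaotic probabilities interpreted as a generalized Markov chain*, in ISIPTA'07 Proceedings, 2007.

[10] L. C. Rêgo and T. L. Fine, *Estimation of chaotic probabilities*, in ISIPTA'05 Proceedings, 2005, pp. 297–305.
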